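\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Universal Sensors for Distinguishability of\\ Nonlinear Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\bf Abstract.} Lou's rank condition decides whether given sensors distinguish two given linear systems for all inputs. We show that a nonlinear sensor can be chosen before the systems are known. A generic smooth sensor with more than $m$ components has the following property for all pairs of analytic systems with $m$ inputs, all measurable inputs and all initial states: if the outputs agree on an interval, then the state trajectories agree or both are constant. The conclusion persists under unknown measurable switching. In state dimension $n$, the least number of components is $\min(m+1,n)$ for $C^r$ sensors ($1\le r\le\infty$), $n$ for analytic sensors, and one for H\"older sensors. For switched control-affine systems with Lipschitz coefficients, bounded states and inputs, and a lower bound on displacement, mode-dependent $C^1$ sensors with $m+1$ components determine the state with every H\"older exponent below one.
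\end{quote}

\section{Introduction}

Consider two control systems with a common input and a common sensor $h$:
\begin{equation}\label{sys}
S:\ \left\{\begin{array}{l}\dot x=f(x,u),\\ y=h(x),\end{array}\right.
\qquad
\tilde S:\ \left\{\begin{array}{l}\dot z=\tilde f(z,u),\\ \tilde y=h(z).\end{array}\right.
\end{equation}
Here $x,z\in\R^n$, $u\in\R^m$ and $y,\tilde y\in\R^k$, with $n,k\ge1$ and $m\ge0$. A \emph{motion} on $[0,T]$ consists of a measurable $u$ and absolutely continuous $x,z$ satisfying \eqref{sys} almost everywhere. When $f=\tilde f$, asking what follows from $y=\tilde y$ is the observability problem. When $f\ne\tilde f$ it is the distinguishability problem, on which the observation of switched systems rests; see \cite{VCSS}, \cite{BP}, \cite{LS} and \cite{KuT}.

Two linear systems $(A_i,B_i,C_i,G_i)$, $i=1,2$, are called distinguishable if their outputs differ on $[0,T]$ unless both initial states and the common $L^1$ input are zero. Lou and Si \cite{LS} reduced this property to analytic inputs, and Lou \cite{L} then obtained the following test.

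\begin{Theorem}[Lou]
The two linear systems are distinguishable if and only if
$$
\begin{pmatrix}C_1&-C_2&G_1-G_2\\ A_1-\lambda I&0&B_1\\ 0&A_2-\lambda I&B_2\end{pmatrix}
$$
has full column rank for every $\lambda\in\mathbb C$.
\end{Theorem}

The test forces $k\ge m$, and it requires exact models. A linear sensor with $k<n$ cannot pass it for all models, since a linear system can move inside its kernel.

For nonlinear systems there are genericity theorems. Those of Aeyels \cite{A} and Takens \cite{T} concern systems without inputs; see also \cite{SYC} and \cite{G}. For $k>m$, Gauthier and Kupka \cite{GK1}, \cite{GK2} found a residual set of pairs $(f,h)$ that are observable for all sufficiently smooth inputs. By analytic approximation they found a dense set for bounded measurable inputs. Balde and Jouan \cite{BJ} treated control-affine systems with restricted input classes, and Sontag \cite{S} treated identification within finite-parameter families. In these results the model, or a finite-parameter family of models, is fixed first or is perturbed along with the sensor. We ask whether one sensor can serve all models.

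\begin{Definition}
A sensor $h:\R^n\to\R^k$ is \textbf{universal} for a class of maps $\R^n\times\R^m\to\R^n$ if, for all $f,\tilde f$ in the class and every motion, the following holds for almost every $t$:
\begin{equation}\label{univ}
h(x(t))=h(z(t))\quad\Longrightarrow\quad x(t)=z(t)\ \text{ or }\ \dot x(t)=\dot z(t)=0 .
\end{equation}
\end{Definition}

Suppose that \eqref{univ} holds and $y\equiv\tilde y$ on $[0,T]$. Then $x$ and $z$ are constant on each component of the relatively open set $\{x\ne z\}$, so each component is also closed. Hence
\begin{equation}\label{alt}
x\equiv z\ \text{ on }[0,T],\qquad\text{or $x$ and $z$ are both constant.}
\end{equation}
The second alternative is unavoidable for continuous $h$ with $k<n$, because such an $h$ is not injective. Apart from it, a universal sensor distinguishes whatever a measurement of the whole state would distinguish.

We prove that for $k>m$ a generic smooth sensor is universal for all analytic systems (Theorem \ref{main}). We then determine how the least number of components depends on the regularity of the sensor and of the systems (Theorem \ref{table}). Theorem \ref{stab} gives an almost Lipschitz estimate under arbitrary switching, for mode-dependent $C^1$ sensors and bounded control-affine motions that do not stall. Its exponent is independent of the dimension. Section 4 treats hidden states and unknown inputs.

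The proof of Theorem \ref{main} has two parts. The first is a nonlinear counterpart of the reduction of Lou and Si: an output identity produced by a measurable input can be reproduced, to any finite order, by a polynomial input. Gauthier and Kupka proved a reduction of this kind for analytic data, but our sensors cannot be analytic. The second part shows that the class of analytic models is too small to match a random smooth sensor at many points. Comparing function classes by their entropy goes back to Kolmogorov and Vitushkin (see \cite{KT}), and union bounds over nets are used for embedding theorems in \cite{SYC}. Le Gal \cite{LG} proved a related transcendence property of generic smooth functions.

\section{Properties of Measurable Inputs and Random Sensors}

We use the maximum norm for vectors. The $R$-jet $j^Rh(x)$ is the list of derivatives of $h$ at $x$ of order at most $R$. The space $C^r$ carries the topology of locally uniform convergence of the derivatives up to order $r$. Positive constants $C,c$ may change from line to line.

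\begin{Lemma}\label{formal}
For all $d,R\ge1$ and $m\ge0$ there is an integer $s(d,m,R)>R$ with the following property. Let $F:\R^d\times\R^m\to\R^d$ and $H:\R^d\to\R^k$ be of class $C^{s(d,m,R)}$. Let $p$ be absolutely continuous and $u$ measurable on $[0,T]$, and suppose that
$$\dot p=F(p,u),\qquad H(p)=0$$
on a measurable set $E$. Then for almost every $t\in E$ there is a polynomial $v$ of degree at most $R$, with $v(0)=u(t)$, such that the solution of $\dot P=F(P,v)$, $P(0)=p(t)$, satisfies $H(P(\tau))=O(|\tau|^{R+1})$.
\end{Lemma}

\begin{proof}
Put $L=R+d+m+1$, $s_e=(e+1)(L+1)$ and $s(d,m,R)=s_{d+m+1}$. The pairs $(P(0),v(0))$ for which such a $v$ exists form the projection of a closed set. So the set $E_0\subset E$ where the conclusion fails is measurable. Suppose that it has positive measure, and write $\gamma(t)=(t,p(t),u(t))$.

\textbf{Step 1: a minimal manifold.} Let $e$ be the least integer for which some embedded $e$-dimensional $C^{s_e}$ submanifold $\mathcal M\subset\R^{1+d+m}$ contains $\gamma(E_1)$, with $E_1\subset E_0$ of positive measure. The whole space qualifies, and $e\ge1$ because $\gamma$ is injective. Minimality has the following consequence.

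\begin{itemize}
\item[($*$)] Let $\varphi$ be of class $C^{s_e-1}$ on a chart of $\mathcal M$. For almost every $t\in E_1$ with $\varphi(\gamma(t))=0$, all derivatives of $\varphi$ of order at most $L$ vanish at $\gamma(t)$.
\end{itemize}

Indeed, a zero at which they do not all vanish lies in one of the sets $\{\partial^\beta\varphi=0,\ d\partial^\beta\varphi\ne0\}$ with $|\beta|<L$. These are submanifolds of dimension $e-1$ and class $C^{s_{e-1}}$.

Let $\pi:\mathcal M\to\R^{1+d}$ be the projection which forgets $u$. After shrinking $E_1$, we may assume that $d\pi$ has one rank $\rho$ on $\gamma(E_1)$. We may also assume that $\gamma(E_1)$ lies in a single chart, a bounded box with coordinates $(a,b)\in\R^\rho\times\R^{e-\rho}$, where $a$ consists of $\rho$ components of $\pi$. Denote the other components of $\pi$ by $\psi(a,b)$. The rank condition says that $\partial_b\psi=0$ on $\gamma(E_1)$. Split the restriction of $(1,F)$ to $\mathcal M$ correspondingly as $(V_a,V_\psi)$.

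\textbf{Step 2: tangency.} We claim that
\begin{equation}\label{tang}
V_\psi=\partial_a\psi\,V_a\quad\text{at }\gamma(t),\text{ for almost every }t\in E_1 .
\end{equation}
Call a dyadic cube of side $2^{-j}$ in the chart light if the times $t\in E_1$ at which $\gamma$ visits it have measure less than $2^{-j(e+1)}$. The times spent in light cubes of this size have total measure $O(2^{-j})$. By the Borel--Cantelli lemma, for almost every $t\in E_1$ the cube containing $\gamma(t)$ is not light when $j$ is large. Hence there is $t_j\in E_1$ with $\gamma(t_j)$ in that cube and
$$|t_j-t|\ge\tfrac13\,2^{-j(e+1)} .$$
Time is a continuous function on $\mathcal M$, so $t_j\to t$. Let $(a,b)$ and $(a_j,b_j)$ be the coordinates of $\gamma(t)$ and $\gamma(t_j)$. Applying ($*$) to $\partial_b\psi$, we get for almost every $t$
$$\psi(a_j,b_j)-\psi(a_j,b)=O(2^{-j(L+2)})=o(|t_j-t|).$$
The curve $\pi\circ\gamma$ has derivative $(V_a,V_\psi)$ at $t$. Therefore
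\begin{align*}
\psi(a_j,b_j)-\psi(a,b)&=(t_j-t)V_\psi+o(|t_j-t|),\\
\psi(a_j,b)-\psi(a,b)&=(t_j-t)\,\partial_a\psi\,V_a+o(|t_j-t|),
\end{align*}
and \eqref{tang} follows.

\textbf{Step 3: the polynomial input.} By ($*$) there is $t\in E_1$ such that both $V_\psi-\partial_a\psi V_a$ and $H|_{\mathcal M}$ have zero $L$-jet at $\gamma(t)$. Follow the vector field $\dot a=V_a$, $\dot b=0$ from $\gamma(t)$. The $p$- and $u$-components $\bar p,\bar u$ of this $C^{s_e}$ curve satisfy
$$\dot{\bar p}-F(\bar p,\bar u)=O(|\tau|^{L+1}),\qquad H(\bar p)=O(|\tau|^{L+1}).$$
Let $v$ be the Taylor polynomial of degree $R$ of $\bar u$. Gronwall's inequality gives $P-\bar p=O(|\tau|^{R+1})$. So the conclusion holds at $t$, which contradicts $t\in E_0$.
\end{proof}

Next we construct the sensors. Fix $\chi\in C_c^\infty((-1,1)^n)$ with $\chi=1$ on $[-\frac23,\frac23]^n$, a map $h_0\in C^\infty(\R^n;\R^k)$ and $\eta>0$. For $j\ge1$ set
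$$
(A_j,D_j)=(j^{-2}2^{-jr},\,r)\ \text{ if }r\in\{1,2,\dots\},\qquad (A_j,D_j)=(2^{-j^2},\,j)\ \text{ if }r=\infty .
$$
For $w\in\mathbb Z^n$ let $P_{j,w}$ be an $\R^k$-valued polynomial of degree at most $D_j$. All coefficients are independent and uniformly distributed on $[-1,1]$. The \emph{random sensor of class $C^r$} is
\begin{equation}\label{rand}
h(x)=h_0(x)+\eta\sum_{j\ge1}A_j\sum_{w\in\mathbb Z^n}(\chi P_{j,w})(2^jx-w).
\end{equation}
The derivatives of order $s$ of the $j$-th layer are bounded by $C_s\eta A_j2^{js}(1+D_j)^{n+s}$. Thus $h\in C^r$, its derivatives have local bounds that do not depend on the random coefficients, and $h\to h_0$ in $C^r$ as $\eta\to0$.

\begin{Lemma}\label{small}
Let $R\le D_j$. Let $X,Y\subset\R^n$ be finite sets such that each point of $X$ is at distance at least $2^{1-j}$ from $Y$ and from the other points of $X$. Split $X$ into groups $X_1,\dots,X_K$ of one or two points. Let $\Lambda_l$ be a linear map from the $R$-jets at $X_l$ onto $\R^\nu$, with a right inverse of norm at most $M$. Let $b_l\in\R^\nu$ be a measurable function of the $R$-jets of $h$ on $Y$. Then
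$$
\mathbb P\big(|\Lambda_l(j^Rh|_{X_l})-b_l|\le\eps\ \text{ for }l=1,\dots,K\big)\le(C\eps/A_j)^{\nu K},
$$
where $C$ depends only on $n,k,R,M,\eta$.
\end{Lemma}

\begin{proof}
For $x\in X$ choose $w(x)\in\mathbb Z^n$ within $1/2$ of $2^jx$. The corresponding cutoff equals one near $x$ and vanishes near all other points of $X\cup Y$. Condition on all coefficients except those of degree at most $R$ in the polynomials $P_{j,w(x)}$, $x\in X$. The $b_l$ are then fixed, and the $K$ events are independent.

The jet $j^Rh(x)$ is an affine function of the free coefficients of $P_{j,w(x)}$. Its linear part evaluates the jet of a polynomial at a point of $[-\frac12,\frac12]^n$, and multiplies the $\beta$-th derivative by $\eta A_j2^{j|\beta|}$. So its inverse has norm at most $C/A_j$. After composition with $\Lambda_l$, all $\nu$ singular values are at least $cA_j$. Each event therefore has conditional probability at most $(C\eps/A_j)^\nu$.
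\end{proof}

\section{Main Results}

We first treat a single system whose state $p=(x,z,\zeta)\in\R^n\times\R^n\times\R^{d-2n}$ contains both $x$ and $z$.

\begin{Lemma}\label{key}
Let $k>m$, $d\ge2n$ and $s(d,m,d)\le r\le\infty$. There is a dense $G_\delta$ set $\mathcal G\subset C^r(\R^n;\R^k)$, containing the sensor \eqref{rand} almost surely, with the following property. Let $h\in\mathcal G$. Let $F:\R^d\times\R^m\to\R^d$ be analytic if $r=\infty$, and $C^\infty$ if $r<\infty$. If $p$ is absolutely continuous, $u$ is measurable and $\dot p=F(p,u)$ on a measurable set $E$, then \eqref{univ} holds almost everywhere on $E$.
\end{Lemma}

\begin{proof}
Put $R=d$ and $\nu=k(R+1)$. Let $\xi$ be the list consisting of an initial state $(x_0,z_0,\zeta_0)$ and the coefficients of a polynomial input of degree at most $R$. Its length is
\begin{equation}\label{count}
d+m(R+1)\le\nu-1 .
\end{equation}
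Along the corresponding solution, the $R$-jet of $h(z(\tau))-h(x(\tau))$ at $\tau=0$ has the form
$$
\Delta(h,F,\xi)=\Lambda(F,\xi)\,j^Rh(z_0)-\Lambda'(F,\xi)\,j^Rh(x_0)\in\R^\nu .
$$
The entries of $\Lambda$ and $\Lambda'$ are polynomials in $\xi$ and in the derivatives of $F$ of order less than $R$ at the initial point.

If some coordinate satisfies $\dot z_i(0)\ne0$, then $\Lambda$ is onto. Indeed, the functions $(z_i(\tau)-z_i(0))^l$, $0\le l\le R$, vanish to order exactly $l$. This triangular structure also bounds a right inverse of $\Lambda$ in terms of $1/|\dot z_i(0)|$ and bounds for $\xi$ and the derivatives of $F$.

\textbf{Step 1: compact classes of models.} Fix positive integers $M,M'$ and disjoint closed cubes $B,B'\subset\R^n$ with rational vertices. Let $\mathcal K$ be the closure in $C^R([-M,M]^{d+m})$ of the smooth maps satisfying
$$
|\partial^\beta F|\le (M')^{|\beta|+1}\beta!\ \text{ for all }\beta\quad(r=\infty),\qquad
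|\partial^\beta F|\le M'\ \text{ for }|\beta|\le s\quad(r<\infty).
$$
In the second case $s>R$ is fixed so large that
\begin{equation}\label{schoice}
\frac{(d+m)(\nu(r+1)+1)}{s-R}<\frac12 .
\end{equation}
The set $\mathcal K$ is compact. It can be covered by $\mathcal N(\eps)$ sets of $C^R$ diameter at most $\eps$, where for small $\eps$
\begin{equation}\label{entropy}
\log\mathcal N(\eps)\le
\begin{cases}C(\log\frac1\eps)^{d+m+1},& r=\infty,\\[2pt] C\eps^{-(d+m)/(s-R)}\log\frac1\eps,& r<\infty .\end{cases}
\end{equation}
These classical bounds \cite{KT} follow by rounding Taylor coefficients. In the first case one uses degree $O(\log\frac1\eps)$ on a fixed number of cubes. In the second one uses degree $s-1$ on cubes of side $c\eps^{1/(s-R)}$.

Call $\xi$ admissible for $F\in\mathcal K$ if $|\xi|\le M$, $x_0\in B$, $z_0\in B'$ and $|\dot z(0)|\ge1/M$. Define
$$Z(h,F)=\{z_0:\ \Delta(h,F,\xi)=0\text{ for some admissible $\xi$ containing }z_0\}.$$

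\textbf{Step 2: all the sets $Z(h,F)$ are small.} Let $K=\lceil2^{j/2}\rceil$. Let $\mathcal T_j$ be the compact set of tuples $(F,\xi_1,\dots,\xi_K)$ in which $F\in\mathcal K$, each $\xi_l$ is admissible, and the $K$ points $z_0$ are at mutual distance at least $2^{1-j}$. Let $\mathcal B_j$ be the set of $h$ for which some tuple in $\mathcal T_j$ satisfies $\Delta(h,F,\xi_l)=0$ for all $l$. By compactness, $\mathcal B_j$ is closed in $C^r$.

By \eqref{count}, $\mathcal T_j$ contains an $\eps$-net with at most $\mathcal N(\eps)(C/\eps)^{(\nu-1)K}$ elements. For the sensor \eqref{rand}, $\Delta$ is Lipschitz in $(F,\xi)$ with a nonrandom constant, since $r>R$. So if $h\in\mathcal B_j$, some element of the net satisfies $|\Delta(h,F,\xi_l)|\le C\eps$ for all $l$. For large $j$, Lemma \ref{small} applies with $X$ the set of points $z_0$ and $Y$ the set of points $x_0$. We obtain
$$
\mathbb P(h\in\mathcal B_j)\le\mathcal N(\eps)\,\big(C\eps A_j^{-\nu}\big)^K,
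$$
with $C$ independent of $j$. Take $\eps=2^{-j}A_j^\nu$. By \eqref{schoice} and \eqref{entropy}, $\log\mathcal N(\eps)=o(K)$. Hence these probabilities are summable in $j$.

Let $\mathcal G$ consist of the $h$ which, for each of the countably many choices of $(M,M',B,B')$, lie outside $\mathcal B_j$ for infinitely many $j$. This is a $G_\delta$ set. It contains \eqref{rand} almost surely for every $h_0$ and $\eta$, so it is dense.

If $h\notin\mathcal B_j$ and $F\in\mathcal K$, a maximal $2^{1-j}$-separated subset of $Z(h,F)$ has fewer than $K$ points. Since $K2^{-j}\to0$, for $h\in\mathcal G$ every coordinate projection of every set $Z(h,F)$ is Lebesgue null.

\textbf{Step 3: conclusion.} Let $h,F,p,u,E$ be as in the statement. Let $E'\subset E$ be the set where $h(x)=h(z)$, $x\ne z$ and $\dot z\ne0$. For each $M$, the map $F$ belongs to $\mathcal K$ for some $M'$. By Lemma \ref{formal}, for almost every $t\in E'$ the point $z(t)$ lies in one of countably many sets $Z(h,F)$.

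A real absolutely continuous function has zero derivative almost everywhere on the preimage of a null set \cite{SV}. Thus $\dot z=0$ almost everywhere on $E'$, and $E'$ is null. Exchanging the names of $x$ and $z$ completes the proof.
\end{proof}

Taking $d=2n$ and $F=(f,\tilde f)$ gives our main theorem.

\begin{Theorem}\label{main}
Let $k>m$.
\begin{itemize}
\item[(i)] The sensors that are universal for all analytic systems with $m$ inputs contain a dense $G_\delta$ subset of $C^\infty(\R^n;\R^k)$.
\item[(ii)] For every finite $r\ge s(2n,m,2n)$, the sensors that are universal for all $C^\infty$ systems with $m$ inputs contain a dense $G_\delta$ subset of $C^r(\R^n;\R^k)$.
\end{itemize}
In both cases the random sensor \eqref{rand} is universal with probability one.
\end{Theorem}

For H\"older sensors the number of inputs plays no role.

\begin{Lemma}\label{holder}
There is a function $h:\R^n\to\R$, H\"older continuous of every exponent $\alpha<1$, such that \eqref{univ} holds almost everywhere for every pair of absolutely continuous curves $x,z$.
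\end{Lemma}

\begin{proof}
Let $(B_j,i_j)_{j\ge1}$ run through all pairs consisting of a rational cube and a coordinate index, each pair occurring infinitely often. Let $\varphi_j$ be smooth, equal to one on $B_j$, and zero outside the concentric doubled cube $2B_j$. Starting from $g_0=0$ and $\lambda_0=1$, define
$$
g_j(x)=g_{j-1}(x)+\lambda_j\log(1/\lambda_j)\,\varphi_j(x)\sin(x_{i_j}/\lambda_j).
$$
Let $L_j$ be the Lipschitz constant of $g_{j-1}$. Choose $\lambda_j<\lambda_{j-1}$ so small that
$$
\log(1/\lambda_j)\ge j(1+L_j),\qquad \|g_j-g_{j-1}\|_\infty\le2^{-j}\lambda_{j-1},\qquad \|g_j-g_{j-1}\|_{C^{j/(j+1)}}\le2^{-j}.
$$
Then $h=\lim g_j$ has the stated regularity, and $|h-g_j|\le\lambda_j$.

Suppose that \eqref{univ} fails on a set $E$ of positive measure. We may assume that $\dot z_i\ne0$ on $E$ for one index $i$. After shrinking $E$, there are a rational cube $B$ and a number $M$ such that, for $t,t'\in E$, we have $z(t)\in B$, $x(t)\notin2B$ and
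$$
|t-t'|+|x(t)-x(t')|+|z(t)-z(t')|\le M|z_i(t)-z_i(t')| .
$$
In particular the bounded set $Y=z_i(E)$ has positive outer measure.

Whenever $(B_j,i_j)=(B,i)$, the equality $h(x)=h(z)$ on $E$ gives
$$
\big|\lambda_j\log(1/\lambda_j)\sin(z_i/\lambda_j)-g_{j-1}(x)+g_{j-1}(z)\big|\le2\lambda_j .
$$
So on the part of $Y$ in any interval of length $2\pi\lambda_j$, the function $\sin(\cdot/\lambda_j)$ varies by at most $(2\pi M+4)/j$. This part occupies at most a fraction $Cj^{-1/2}$ of the interval. Letting $j\to\infty$ shows that $Y$ is null, a contradiction.
\end{proof}

\begin{Theorem}\label{table}
For systems with $n$ states and $m$ inputs, the least $k\ge1$ for which a universal sensor exists is as follows.
\begin{center}
\begin{tabular}{l|c|c}
class of the sensor & all analytic systems & all $C^\infty$ systems\\ \hline
H\"older, exponent $0<\alpha<1$ & $1$ & $1$\\
$C^r$, $r=1,2,\dots$ & $\min(m+1,n)$ & $\min(m+1,n)$\\
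$C^\infty$ & $\min(m+1,n)$ & $n$\\
analytic & $n$ & $n$
\end{tabular}
\end{center}
\end{Theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{main}, Lemma \ref{holder} and the sensor $h(x)=x$. For the lower bounds let $k<n$. It suffices to find a nonconstant trajectory $x$ in a level set of $h$. Then $\tilde f=0$ and $z\equiv x(0)$ violate \eqref{alt}.

\textbf{Case 1:} $h\in C^1$ and $k\le m$. Restrict $h$ to $\R^{k+1}\times\{0\}$. Near a point of maximal rank the rank is constant and at most $k$, so a level set contains a regular $C^1$ curve. Parametrize it locally by one of its coordinates, say $x_i$. It is then a trajectory of
$$\dot x=e_i+\sum_{l\le k+1,\ l\ne i}u_le_l ,$$
which is an analytic system with $k\le m$ inputs.

\textbf{Case 2:} $h$ and the systems are $C^\infty$, or $h$ is analytic. Let $\rho<n$ be the maximal rank of $dh$. If $\rho=0$, take $f=e_1$. Otherwise choose $\rho$ rows and $\rho+1$ columns of $dh$ containing a minor of order $\rho$ that is not identically zero. The signed minors of order $\rho$ of this submatrix, completed by zeros, form a vector field $f\not\equiv0$ as regular as $dh$. All minors of order $\rho+1$ vanish, so $dh\,f=0$. Any nonconstant integral curve of $f$ serves.
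\end{proof}

We now turn from uniqueness to stability. As in the linear theory, each of $N$ modes may have its own sensor. For the rest of this section, $h=(h_1,\dots,h_N)$ is the random sensor of class $C^1$ with $Nk$ components, split into $N$ blocks of $k$.

\begin{Lemma}\label{arcs}
For every $\theta>1$ there are $\gamma\in(1,\theta)$ and an integer $K$ with the following property. Fix $M$, $s\in\{1,2\}$ and a linear surjection $\Lambda:(\R^{Nk})^s\to\R^\nu$. Almost surely, for all sufficiently small $\lambda$, there do not exist $K$ continuous paths in $([-M,M]^n)^s$ such that:
\begin{itemize}
\item[(a)] their union has diameter at most $\lambda$ and lies within $\lambda^\theta$ of an affine plane of dimension at most $\nu$;
\item[(b)] each path has diameter at least $\lambda^\gamma$, and their $sK$ projections to $\R^n$ are at mutual distance at least $\lambda^\gamma$;
\item[(c)] the map $(p^1,\dots,p^s)\mapsto\Lambda(h(p^1),\dots,h(p^s))$ varies by at most $\lambda^\theta$ on their union.
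\end{itemize}
\end{Lemma}

\begin{proof}
Define $\gamma$ by $(2Nk+1)(\gamma-1)=(\theta-1)/2$. We treat together all $\lambda$ with $2^{1-j}\le\lambda^\gamma<2^{2-j}$. They are comparable to $\ell=2^{-j/\gamma}$. Put $\eps=\ell^\theta$. Here the constants $C$ may depend on $K$, but not on $j$.

Suppose that such paths exist. Up to errors $C\eps$, we can choose the plane, a point of the union, and a value $b$ of the map in (c) from a fixed list of $C\eps^{-C_0}$ possibilities. The exponent $C_0$ depends only on $n,N,k$.

Put a cubical grid of mesh $c\ell^\gamma$ on the chosen plane, with $c$ small. By (b), the orthogonal projection of each path to the plane meets a wall of this grid when $j$ is large. So the $l$-th path contains a point $p_l$ within $C\eps$ of a wall. At most $C\ell^{1-\gamma}$ walls pass within $C\ell$ of the chosen point. The relevant part of each is covered by $C\ell^{(1-\theta)(\nu-1)}$ cubes of side $\eps$.

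Consequently the tuples $(b,p_1,\dots,p_K)$ that satisfy these geometric conditions and the separation in (b) contain a nonrandom $C\eps$-net of size at most
$$C\eps^{-C_0}\ell^{K(1-\gamma)+K(1-\theta)(\nu-1)} .$$
Since $h$ is Lipschitz on $[-M,M]^n$ with a nonrandom constant, (c) implies that for some element of the net the map in (c) is within $C\eps$ of $b$ at every $p_l$. By Lemma \ref{small} with $R=0$, this has probability at most $C(j^2\ell^{\theta-\gamma})^{\nu K}$ for each element. As $\nu\le2Nk$, the total probability is at most
$$
Cj^{2\nu K}\ell^{-\theta C_0+K[(\theta-1)-(\nu+1)(\gamma-1)]}\le Cj^{2\nu K}\ell^{-\theta C_0+K(\theta-1)/2}.
$$
For $K>2\theta C_0/(\theta-1)$ this is summable in $j$, and the Borel--Cantelli lemma applies.
\end{proof}

\begin{Theorem}\label{stab}
Let $k>m$. Almost surely, for all $\mu>1$ and $M,\kappa>0$ there is $c>0$ with the following property. Let $G_i,\tilde G_i$, $1\le i\le N$, be any $n\times(m+1)$ matrix functions that are bounded by $M$ and $M$-Lipschitz on $[-M,M]^n$. Let $0<T\le1$, and let $\sigma,\tilde\sigma:[0,T]\to\{1,\dots,N\}$ and $u$ be measurable. Suppose that
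$$
\dot x=G_\sigma(x)\binom1u,\qquad \dot z=\tilde G_{\tilde\sigma}(z)\binom1u,\qquad |x|,|z|,|u|\le M,
$$
and that $p=(x,z)$ satisfies
\begin{equation}\label{speed}
|p(t)-p(t')|\ge\kappa|t-t'|\qquad\text{whenever }|t-t'|\le\kappa .
\end{equation}
Then
\begin{equation}\label{est}
\|h_\sigma(x)-h_{\tilde\sigma}(z)\|_{L^\infty(0,T)}\ge c\,\Big(\min\big\{T,\ \max_{[0,T]}|x-z|\big\}\Big)^{\mu}.
\end{equation}
\end{Theorem}

\begin{proof}
Fix a sensor for which the conclusion of Lemma \ref{arcs} holds for all rational $\theta,M,\Lambda$. Choose a rational $\theta_0\in(1,2)$ with $\theta_0^{N^2+1}\le\mu$. We may assume that $\delta=\max|x-z|>0$. Put $\tau_0=c_1\min(T,\delta)$, where the small constant $c_1$ depends only on $h,\mu,M,\kappa$. Suppose that the left side of \eqref{est} is at most $\tau_0^\mu$.

Choose an interval of length $\tau_0$ on which $|x-z|\ge\delta/2$. Call $(i,i')$ active on an interval if $(\sigma,\tilde\sigma)=(i,i')$ on a subset of positive measure. If the current interval has length $\tau$ and contains a subinterval of length $\tau^{\theta_0}$ with fewer active pairs, pass to that subinterval. After fewer than $N^2$ steps we stop at an interval $I$ whose length $\tau$ satisfies $\tau_0^\mu\le\tau^{\theta_0}$.

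Let $\lambda$ be the diameter of $p(I)$. By \eqref{speed}, $\kappa\tau\le\lambda\le C\tau$. For small $c_1$, the sets $x(I)$ and $z(I)$ are at distance at least $\lambda$. Each pair active on $I$ is active on every subinterval of length $\tau^{\theta_0}$. Hence
\begin{equation}\label{active}
|h_i(x(t))-h_{i'}(z(t))|\le C\lambda^{\theta_0}\qquad\text{for all $t\in I$ and all active }(i,i').
\end{equation}

Regard the active pairs as the edges of a bipartite graph, and take a spanning forest with $e$ edges. Fix $(x_0,z_0)\in p(I)$. The matrix $\binom{G_i(x_0)}{\tilde G_{i'}(z_0)}$ of any edge is an alternating sum of the matrices of forest edges. So $p(I)$ lies within $C\lambda^2$ of an affine plane of dimension at most $(m+1)e\le ke$. Since a forest has no cycles, the map
$$\Lambda\big((a_i)_i,(b_{i'})_{i'}\big)=(a_i-b_{i'})_{(i,i')\text{ in the forest}}$$
is onto $\R^{ke}$.

Take a rational $\theta\in(1,\theta_0)$, the numbers $\gamma,K$ of Lemma \ref{arcs}, and $\gamma'\in(1,\gamma)$. Some coordinate of $p$ has range of length $\lambda$ on $I$. By symmetry assume that it is a coordinate of $z$. Choose $K$ subpaths of $p|_I$ on which the ranges of this coordinate are intervals of length $\lambda/(2K)$, at mutual distance at least $\lambda/(2K)$.

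\textbf{Case 1:} on each subpath, $x$ has diameter at least $\lambda^{\gamma'}$. Since $\lambda^{\gamma'}/\lambda^\gamma\to\infty$, we can successively pick one point on each subpath so that the $x$-components are $3\lambda^\gamma$ apart. From each point follow its subpath, forward or backward, until $x$ has moved by $\lambda^\gamma$. By \eqref{active}, the resulting $K$ paths satisfy (a)--(c) with $s=2$ and $\nu=ke$. This is impossible for small $c_1$.

\textbf{Case 2:} on some subpath, $x$ has diameter less than $\lambda^{\gamma'}$. Let $J$ be the set of second indices of active pairs. By \eqref{active}, $(h_{i'}(z))_{i'\in J}$ varies by at most $C\lambda^{\gamma'}$ on this subpath. Also, $z(I)$ lies within $C\lambda^2$ of an affine plane of dimension at most $(m+1)|J|\le k|J|$. Take a rational $\theta'\in(1,\gamma')$ and its integer $K'$ from Lemma \ref{arcs}. The $z$-component of the subpath contains $K'$ pieces whose diameters and mutual distances are at least $\lambda/(4KK')$. They satisfy (a)--(c) with exponent $\theta'$, $s=1$ and $\nu=k|J|$. This is again impossible for small $c_1$.

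Only finitely many maps $\Lambda$ occur, so one $c_1$ serves in all cases. Thus \eqref{est} holds with $c=c_1^\mu$.
\end{proof}

\begin{Remark}
Condition \eqref{speed} holds with some $\kappa$, for all inputs and switching signals, if at no point of the cube the convex hull of the possible velocities of $x$ contains zero. The constant $c$ is not explicit.

The exponent cannot be taken below one, because $h$ is Lipschitz. Nor can it be close to one for smoother sensors with few components. Let $N=1$ and let $h$ be of class $C^l$, where $kl\le n-1$. By the Borsuk--Ulam theorem, $(h,\partial_1h,\dots,\partial_1^{l-1}h)$ takes equal values at two antipodal unit vectors $\pm x_0$. The outputs along $\pm x_0+te_1$ then differ by $O(T^l)$, so \eqref{est} forces $\mu\ge l$. For $C^\infty$ sensors this means $\mu\ge\lfloor(n-1)/k\rfloor$.
\end{Remark}

\section{Generalization}

In \eqref{sys} both systems are time-invariant and have the same order. More generally, consider a switched system
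\begin{equation}\label{gen}
\frac d{dt}\binom x\zeta=f_{\sigma(t)}(t,x,\zeta,u,w),\qquad y=h(x).
\end{equation}
Here $x\in\R^n$, and $\zeta$ is a hidden state of any finite dimension. The input $u\in\R^m$ is known and $w\in\R^q$ is unknown. The family $(f_i)$ of analytic modes is finite or countable, and $u,w,\sigma$ are only assumed measurable.

\begin{Theorem}\label{switched}
Let $k>m+2q$. There is a dense $G_\delta$ set of sensors in $C^\infty(\R^n;\R^k)$ with the following property. Take any two systems \eqref{gen}, possibly with different orders and modes. Take any trajectories of them with the same $u$, and call their $x$-components $x$ and $z$. If the outputs agree on $[0,T]$, then \eqref{alt} holds.

For a dense $G_\delta$ set of time-dependent sensors $h(t,x)$ in $C^\infty(\R^{1+n};\R^k)$, the conclusion is $x\equiv z$ without exception.
\end{Theorem}

\begin{proof}
Intersect over all $d$ the sets $\mathcal G$ of Lemma \ref{key}, with $r=\infty$ and $m+2q$ inputs. The interval splits into countably many measurable sets on which both switching signals are constant. On each of them the two states, together with $t$, solve one analytic system with input $(u,w,\tilde w)$. So \eqref{univ} holds almost everywhere, and \eqref{alt} follows. For the last assertion, apply this in dimension $n+1$ to the nonconstant curves $(t,x)$ and $(t,z)$.
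\end{proof}

Thus a nonconstant $x$ is determined by $(u,y)$ without knowledge of the modes, their number or their order, and without a dwell time. The output identifies the switching signal whenever $x$ itself would.

Finally, if the model is known up to finitely many parameters, the sensor can be a polynomial.

\begin{Theorem}
Let $k>m$, and let $f(x,u;\omega)$ be $C^\infty$ in $(x,u,\omega)\in\R^n\times\R^m\times\R^l$. Then Lebesgue almost every polynomial map $h:\R^n\to\R^k$ of degree at most $4(n+l)+1$ is universal for the family $\{f(\cdot,\cdot\,;\omega)\}$. In particular, with $l=n(n+m)$, this applies to the class of all linear systems $\dot x=Ax+Bu$.
\end{Theorem}

\begin{proof}
Treat the parameters of the two systems as constant states. This gives one map $F$, with $d=2(n+l)$. Let $R=d$, and define $\xi,\nu,\Delta$ as in Lemma \ref{key}.

Polynomials of degree at most $2R+1$ realize arbitrary $R$-jets at two distinct points. Hence $(h,\xi)\mapsto\Delta(h,F,\xi)$ is a submersion on the open set where $x_0\ne z_0$ and $(\dot x(0),\dot z(0))\ne0$. By \eqref{count}, its zero set there has smaller dimension than the space of polynomials $h$. Its projection to that space is therefore null. For $h$ outside this projection, Lemma \ref{formal} gives \eqref{univ} almost everywhere.
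\end{proof}

\end{document}
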